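# The Exact Worst-Case Gain of Langevin Quasi-Monte Carlo in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin quasi-Monte Carlo (Liu, 2023) drives the unadjusted Langevin algorithm with balanced noise instead of independent noise. We determine how much any such change can gain when the run length is polynomial in the dimension $d$. The noise may have any joint law that does not depend on the target or the test function. The criterion is the worst-case mean squared error of the sample average, over smooth strongly convex potentials with fixed condition number $\kappa>1$ and bounded 1-Lipschitz test functions. Take $n$ steps of size $h$ after a burn-in and fix an integer $j\ge1$. Let $d\to\infty$ with $d^{j-1}(\log d)^j\ll nh\ll d^j$ and $dnh^2\to0$. We prove that the best noise divides the error of independent noise by a factor converging to
$$
G_j(\kappa)=\begin{cases}4j^2,&(j-1)\kappa\le j,\\[3pt] \dfrac{4\kappa(2j-1)(2j+\kappa)}{(\kappa+1)^2},&(j-1)\kappa>j.\end{cases}
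$$
Thus the Monte Carlo rate cannot be improved in this regime, and the optimal gain is exactly 4 when $\log d\ll nh\ll d$. A construction from binary codes approaches the optimum.

## 1 Introduction

Langevin Monte Carlo (LMC) estimates an expectation $\pi(f)$ under $\pi\propto e^{-U}$ by averaging $f$ along a noisy gradient descent. Liu (2023) proposed to generate the noise from a completely uniformly distributed (CUD) sequence. For this algorithm, Langevin quasi-Monte Carlo (LQMC), Liu proved an error bound $C_1n^{-1+\delta}+C_2h^{1/2}$ under strong convexity, smoothness and a Hardy–Krause variation condition. The accompanying experiments reduce the mean squared error (MSE) by factors between 2 and 500, in dimensions up to 100.

The constant $C_1$ depends on the dimension, the step size and the variation of an auxiliary function. The bound therefore does not say what happens when $n$ is polynomial in $d$, which is the regime in which LMC is attractive. Nor does it say whether another sequence could do better.

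We answer both questions in the worst case over Liu's class of potentials and test functions, without the variation condition. We optimize over all driving sequences chosen independently of $(U,f)$. They need not be CUD or Gaussian.

Write $T=nh$. We prove three results, for fixed $\kappa>1$ and $j$ as $d\to\infty$.

First, if $h\to0$, $T\to\infty$ and $T=o(d^j)$, every driving sequence has worst-case MSE at least $(2-o(1))/(G_j(\kappa)T)$.

Second, this is sharp if in addition $T\gg d^{j-1}(\log d)^j$ and $dhT\to0$. Independent noise has worst-case MSE $(2+o(1))/T$ there. As the exponent of $T$ grows, the optimal gain climbs a staircase. It is $4,16,36,\dots$ for $\kappa$ near 1, and it tends to $4,12,20,\dots$ as $\kappa\to\infty$.

Third, no driving sequence makes the Monte Carlo part of the error $O(n^{-1/2-\delta})$ over this class with a constant polynomial in $d$ and $1/h$.

Section 2 gives background and related work. Section 3 constructs the driving sequence. Section 4 states the theorems, and Section 5 tabulates the gain. The proofs are in Appendix A.

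## 2 Backgrounds

### 2.1 Langevin Monte Carlo

With a burn-in of $b\ge0$ steps, the chain and the estimator are
$$
\theta_{-b}=0,\qquad \theta_{k+1}=\theta_k-h\nabla U(\theta_k)+\sqrt{2h}\,\xi_{k+1},\qquad \hat\mu_n=\frac1n\sum_{k=1}^nf(\theta_k).\tag{1}
$$
Standard LMC takes $\xi_k$ i.i.d. $\mathcal N(0,I_d)$, and we write $\pi_h$ for its invariant law. It discretizes the diffusion
$$
dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t.\tag{2}
$$
Suppose that $U$ is 1-strongly convex and $\kappa$-smooth, and that $h\le2/(1+\kappa)$. Two solutions with the same noise then contract by a factor $1-h$ per step in (1), and by $e^{-t}$ in (2). Also $\pi_h\to\pi$ as $h\to0$ (Dalalyan and Karagulyan, 2019).

### 2.2 Quasi-Monte Carlo and Wiener chaos

Randomized quasi-Monte Carlo (QMC) keeps each input correctly distributed and makes the inputs dependent, so that simple components of the integrand cancel.

For Gaussian inputs we measure simplicity by Hermite degree. Let $\Pi_m$ be the orthogonal projection onto the $m$-th Wiener chaos, and let $\Pi_{\ge q}=\sum_{m\ge q}\Pi_m$. These projections commute with conditioning on linear functionals of the input. We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|$ for the $L^2$ norm.

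### 2.3 Related work

Owen and Tribble (2005) and Chen, Dick and Owen (2011) established consistency of Markov chains driven by CUD sequences. Dick, Rudolf and Zhu (2016) proved existence results for driving sequences with small discrepancy. The closest work to ours is Liu (2023), whose finite-memory argument builds on Chen (2011). Tan and He (2026) extend it to gradient-free dynamics, again under a variation condition. Nüsken and Pavliotis (2018) and Farell (2026) study variance reduction by coupling the noise of parallel chains. We know of no earlier determination of the minimax error over all driving sequences in growing dimension.

Several tools are borrowed.

- Cancelling low-order components with randomized orthogonal arrays is due to Stein (1987) and Owen (1994).
- Small arrays from BCH codes appear in Alon, Babai and Itai (1986), and Kuperberg (2006) used them for cubature. The nearly binomial weight distribution of these codes is classical (MacWilliams and Sloane, 1977).
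- To cancel one more odd degree, we use Alon's (1994) construction of triangle-free pseudorandom graphs, in the odd-cycle form described by Krivelevich and Sudakov (2006).
- The thresholds $d^j$ are those of the Welch (1974) bound and of spherical designs (Delsarte, Goethals and Seidel, 1977). See Dillon (2025) for designs of fixed strength in growing dimension.
- We use the chaos expansion of Veretennikov and Krylov (1976), the gradient commutation identity of Bakry–Émery theory (Bakry, Gentil and Ledoux, 2014), and a Gaussian Cramér–Rao argument as in Cacoullos (1982).

## 3 QMC for LMC in high dimension

Fix $j\ge1$ and put $q=2j$. The construction uses an array that nearly cancels all degrees below $q$ and barely inflates the others.

**Lemma 1 (Balanced Gaussian array).** For every $\varepsilon>0$ and $D\ge1$ there are $N\le C_{j,\varepsilon}D^{j-1}$ random vectors $Y_1,\dots,Y_N$, each with law $\mathcal N(0,I_D)$, such that every square-integrable $F$ satisfies
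$$
\operatorname{Var}\sum_{i=1}^NF(Y_i)\le N\big(\|\Pi_{\ge q}F\|^2+\varepsilon\operatorname{Var}F\big).
$$

### 3.1 Blocked LQMC algorithm

Each row of the array determines a long block of Brownian motion. Independent gaps between the blocks let the chain forget one row before it meets the next.

> **Algorithm 1 (Blocked LQMC).** Input: $d,n,h,j$ and $\varepsilon\in(0,1/2)$.
>
> 1. Set $b=\lceil h^{-1}\log(dT)\rceil$ and $\tau=bh$. Choose $B\in[\tau/\varepsilon,\tau/\varepsilon+1]$ with $(B-\tau)/\varepsilon$ an integer. Set $D=d(B-\tau)/\varepsilon$.
> 2. For $i\ge0$, call $[iB-\tau,iB]$ gap $i$ and $[iB,(i+1)B-\tau]$ block $i$.
> 3. Divide the first $\lfloor T/B\rfloor$ blocks into as many groups of $N$ as possible. Give each group the rows of an independent copy of the array. Give all remaining blocks independent $\mathcal N(0,I_D)$ vectors.
> 4. Build a continuous path $\widetilde W$. On a block with vector $Y$, its increments over a mesh of width $\varepsilon$ are $\sqrt\varepsilon\,Y$, and independent Brownian bridges fill the mesh. On the gaps, use independent Brownian increments.
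> 5. Run (1) with $\xi_k=(\widetilde W_{kh}-\widetilde W_{(k-1)h})/\sqrt h$.

The path $\widetilde W$ is Brownian on any block together with its two adjacent gaps. Hence it is Brownian on every interval of length $\tau$. In particular, each $\xi_k$ has law $\mathcal N(0,I_d)$.

### 3.2 Construction of the array

For $x$ in a finite field of characteristic 2, let $\beta_e(x)=(x,x^3,\dots,x^{2e-1})$, with $\beta_0$ empty. Let $\operatorname{Tr}$ denote the trace to $\mathbb F_2$. The parameters are an integer $m$ and powers of two $Q_1>4mD$ and $Q_2$.

Draw $x_1,\dots,x_{mD}$ from $\mathbb F_{Q_1}\setminus\{0\}$ without replacement. Split $\mathbb F_{Q_2}\setminus\{0\}$ into $E_0$ and $E_1$ according to the value of $\operatorname{Tr}(x^{4j-1})$. Draw $x_i'\in E_0$ and $x_i''\in E_1$ uniformly and independently. The labels
$$
\gamma_i=\big(\beta_{j-1}(x_i),\ \beta_{2j-1}(x_i')+\beta_{2j-1}(x_i'')\big)
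$$
lie in an additive group of order $N=Q_1^{j-1}Q_2^{2j-1}$. Take independent uniform signs $\sigma_i$. Each character $c$ of the group gives a row of $mD$ signs $(\sigma_ic(\gamma_i))_i$, and each row is uniformly distributed.

To pass to Gaussians, couple $m$ uniform signs with a standard normal variable through the quantile coupling of their normalized sum. Divide each row into $D$ groups of $m$ signs. Given all the signs, replace each group independently by a draw from the conditional law of the normal variable. This gives $Y_1,\dots,Y_N$.

## 4 Theoretical guarantee

**Assumption 1.** The potential $U$ is 1-strongly convex and $\kappa$-smooth, with minimizer $0$. The test function $f$ is bounded and 1-Lipschitz.

Other constants $M<L$ reduce to this case through $\theta\mapsto\sqrt M\theta$. The worst-case MSE for $(M,L,h)$ is $1/M$ times that for $(1,L/M,Mh)$.

A *driving sequence* consists of a burn-in length $b$ and random vectors $\xi_{-b+1},\dots,\xi_n$. Their joint law is arbitrary and may depend on $(d,n,h,\kappa)$, but not on $(U,f)$. Define
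$$
\mathcal R(\xi)=\sup_{U,f}\mathbb E\,|\hat\mu_n-\pi(f)|^2,\qquad \mathcal R^*=\inf_\xi\mathcal R(\xi),
$$
where the supremum is over Assumption 1. The burn-in is free of charge. Below, $\kappa>1$ and $j\ge1$ are fixed, $n$ and $h$ depend on $d$, and $d\to\infty$. The gain is
$$
G_j(\kappa)=4j^2\ \text{ if }(j-1)\kappa\le j,\qquad G_j(\kappa)=\frac{4\kappa(2j-1)(2j+\kappa)}{(\kappa+1)^2}\ \text{ otherwise}.\tag{3}
$$

**Theorem 4.1 (Lower bound for every driving sequence).** If $h\to0$, $T\to\infty$ and $T=o(d^j)$, then
$$
\liminf_{d\to\infty}T\,\mathcal R^*\ge\frac2{G_j(\kappa)}.
$$
The same holds when the error is measured from $\pi_h(f)$ instead of $\pi(f)$.

**Theorem 4.2 (Matching upper bound).** Suppose that $d^{j-1}(\log d)^j=o(T)$, $\log T=O(\log d)$ and $dhT\to0$. Then the driving sequence of Algorithm 1 satisfies
$$
\limsup_{d\to\infty}T\,\mathcal R(\xi)\le\frac2{G_j(\kappa)}+C_\kappa\sqrt\varepsilon .
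$$
Independent noise with the same burn-in satisfies $T\,\mathcal R^{\rm iid}\to2$.

**Corollary 4.3.**

(a) If $d^{j-1}(\log d)^j=o(T)$, $T=o(d^j)$ and $dhT\to0$, then $\mathcal R^{\rm iid}/\mathcal R^*\to G_j(\kappa)$.

(b) Fix $C,A,\delta>0$. No family of driving sequences satisfies $\|\hat\mu_n-\pi_h(f)\|\le C(d/h)^An^{-1/2-\delta}$ for all $d$, $n$ and $h\le2/(1+\kappa)$, and all $(U,f)$ in Assumption 1.

The condition $dhT\to0$ makes the discretization error negligible. Given that, the upper bound rests on a dimension-free inequality for the part of a time average that lies in chaoses of degree at least $2j$ (Lemma 6).

The lower bound must handle noise that looks nothing like white noise. We first show that accuracy on isotropic Gaussian targets forces the trajectory to have the local correlations of an Ornstein–Uhlenbeck process. A Welch-type bound then shows that polynomials of degree $2j$ cannot be balanced. Finally, we build one such polynomial into the potential itself. This step produces the dependence on $\kappa$.

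These results do not contradict the theorem of Liu (2023), which fixes $d$, $h$, $U$ and $f$. They also allow larger gains on individual problems. The 500-fold gain reported there concerns a linear function under a Gaussian target, whose time average lies in the first chaos after centering.

## 5 Numerical values

The table evaluates (3) for $T=d^\alpha$. Its entries are limits as $d\to\infty$ with $dhT\to0$. They are not simulation results.

| Run length | $\kappa\downarrow1$ | $\kappa=2$ | $\kappa=10$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| $0<\alpha<1$ | 4 | 4 | 4 | 4 |
| $1<\alpha<2$ | 16 | 16 | 13.9 | 12 |
| $2<\alpha<3$ | 36 | 35.6 | 26.4 | 20 |
| $3<\alpha<4$ | 64 | 62.2 | 41.7 | 28 |

We do not determine the speed of convergence, or the exact gain in the transition windows $d^j\lesssim T\lesssim d^j(\log d)^{j+1}$. Weighted estimators and noise that adapts to the target are outside our setting.

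## Appendix A: Proofs

Throughout, $q=2j$, $r=(\kappa-1)/2$, $G=G_j(\kappa)$, $\Lambda=\operatorname{diag}(1,q)$ and $e_2=(0,1)^\top$. Constants $C$ depend only on $j$ and $\kappa$.

### A.1 The constant

Both bounds reduce to the same problem in the plane.

**Lemma 2.**

(a) The maximum of $g_2^2$ over $g\in\mathbb R^2$ with $|(\Lambda+r)g|\le1+r|g|$ is $1/G$.

(b) There are a unit vector $a$ and a symmetric matrix $0\preceq K\preceq(\kappa-1)I_2$ with $a^\top(\Lambda+K)^{-1}e_2=G^{-1/2}$.

*Proof.* Put $s=|g|$. Squaring the constraint gives
$$
g_2^2\le\Psi(s):=\frac{(1-s)(1+\kappa s)}{(q-1)(q+\kappa)},
$$
so we maximize $\min\{s^2,\Psi(s)\}$. The two functions cross only at $s=1/q$, and $\Psi$ peaks at $s_*=(\kappa-1)/(2\kappa)$. If $s_*\le1/q$, that is, if $(j-1)\kappa\le j$, the maximum is $1/q^2$. Otherwise it is
$$
\Psi(s_*)=\frac{(\kappa+1)^2}{4\kappa(q-1)(q+\kappa)}.
$$
This proves (a).

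In both cases a maximizer $g$ with $g_2>0$ meets the constraint with equality. So $a=(\Lambda+r)g/(1+r|g|)$ is a unit vector. Let $O$ be the reflection taking $g/|g|$ to $a$, and set $K=r(I-O)$. Then $0\preceq K\preceq2rI$ and $(\Lambda+K)g=a$. Hence $a^\top(\Lambda+K)^{-1}e_2=g_2$. ∎

### A.2 Proof of Theorem 4.1

We begin with two reductions.

First, it suffices to prove the bound $2/G_j(\kappa)$ for the larger class with Hessians between $1-\varepsilon$ and $\kappa+\varepsilon$, for all $\kappa>1$ and small $\varepsilon>0$. Indeed, apply that statement with $\kappa'$ defined by $(\kappa'+\varepsilon)/(1-\varepsilon)=\kappa$, and rescale. This gives the bound $2(1-\varepsilon)^2/G_j(\kappa')$ for the original class, and $G_j$ is continuous.

Second, we may pass to a subsequence on which $T\mathcal R(\xi)$ is bounded. Let $\theta_k^\lambda$ be the chain for $U=\lambda|\theta|^2/2$, with $\lambda\in[1,\kappa]$. The function $\big||\theta|-\sqrt{d/\lambda}\big|$ has mean $O(1+h\sqrt d)$ under both $\pi$ and $\pi_h$. Enumerate the rationals in $[1,\kappa]$ as $\lambda_1=1,\lambda_2,\dots$, and put
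$$
\Delta(\xi)=\sum_{m\ge1}2^{-m}\operatorname{avg}_k\big|\,|\theta_k^{\lambda_m}|/\sqrt d-\lambda_m^{-1/2}\big|,
$$
where $\operatorname{avg}_k$ is the average over $1\le k\le n$. Testing with truncations of that function and using monotone convergence gives $\mathbb E\Delta\to0$. Choose $\varepsilon_d\to0$ with $\mathbb P(\Delta\le\varepsilon_d)\to1$.

We will construct a random pair $(U,f)$ whose law does not depend on the realization of $\xi$. It then suffices to bound its mean squared error for every *deterministic* choice of driving sequences with $\Delta\le\varepsilon_d$. Fix such a choice.

Write $x_k\approx x_k'$ if $|x_k-x_k'|\to0$ in probability, with $k$ uniform on $\{1,\dots,n\}$. For bounded quantities this is convergence in mean. Let $y_k=\theta^1_k/|\theta^1_k|$ for $k\ge1$, taking any unit vector if $\theta_k^1=0$. Set $y_k=0$ for $k\le0$.

**Lemma 3 (Accuracy forces the local correlations).** For each $u>0$, $\langle y_k,y_{k-\lceil u/h\rceil}\rangle\approx e^{-u}$.

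*Proof.* Fix $\lambda=\lambda_m>1$, and define
$$
v_k^*=\frac{\theta^1_k-\theta^\lambda_k}{(\lambda-1)\sqrt d},\qquad v_k=h\sum_{i\ge1}(1-h\lambda)^{i-1}y_{k-i}.
$$
Then $|v_k|\le1$. The noise cancels in $v_k^*$, so $z_k=v_k^*-v_k$ satisfies
$$
z_{k+1}=(1-h\lambda)z_k+h(\theta_k^1/\sqrt d-y_k).
$$
Let $\rho_k$ be the sum of the two radial errors in $\Delta$ for the parameters $1$ and $\lambda$. Then $\operatorname{avg}_k\rho_k\to0$ and $|z_k|\le C_\lambda(1+\rho_k)$. Some $k_0\le\lceil1/h\rceil$ has $\rho_{k_0}\le T\operatorname{avg}_k\rho_k$, so $|z_{k_0}|=o(T)$. Summing the recursion gives
$$
\frac1n\sum_{k=k_0}^n|z_k|\le\frac{|z_{k_0}|}{T}+\operatorname{avg}_k\rho_k\to0 .
$$
Thus $\theta_k^\lambda/\sqrt d\approx y_k-(\lambda-1)v_k$. The squared norm of the left side is $\approx1/\lambda$, so
$$
2\langle y_k,v_k\rangle\approx1/\lambda+(\lambda-1)|v_k|^2.\tag{4}
$$
Since $v_{k+1}=(1-h\lambda)v_k+hy_k$, it follows that
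$$
|v_{k+1}|^2=(1-h(\lambda+1))|v_k|^2+h/\lambda+h\eta_k,\qquad\operatorname{avg}_k|\eta_k|\to0 .
$$
Solving this recursion gives $|v_k|^2\approx1/(\lambda(\lambda+1))$. By (4), $\langle y_k,v_k\rangle\approx1/(\lambda+1)$.

Put $\omega_k(u)=\langle y_k,y_{k-\lceil u/h\rceil}\rangle-e^{-u}$, which is bounded by 2. We have shown that $\int_0^\infty e^{-\lambda_mu}\omega_k(u)\,du\approx0$ for $m\ge2$. These exponentials span a dense subspace of $L^1(0,\infty)$, by analyticity and uniqueness of the Laplace transform. Hence $\int\psi\omega_k\approx0$ for every $\psi\in L^1$.

Finally let $\bar y_k=\delta^{-1}\int_0^\delta y_{k-\lceil s/h\rceil}\,ds$. Taking $\psi=\delta^{-1}\mathbf 1_{[0,\delta]}$ gives $\operatorname{avg}_k|y_k-\bar y_k|^2\le\delta+o(1)$. Taking $\psi=\delta^{-1}\mathbf 1_{[u,u+\delta]}$ gives
$$
\langle y_k,\bar y_{k-\lceil u/h\rceil}\rangle\approx e^{-u}(1-e^{-\delta})/\delta .
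$$
Therefore $\limsup\operatorname{avg}_k|\omega_k(u)|\le\sqrt\delta+\delta$. Let $\delta\to0$. ∎

Next we find a polynomial that is of order one on the trajectory but has small Gaussian mean.

**Lemma 4 (Truncated Welch bound).** There is a symmetric matrix $0\preceq S\preceq3I$ on $(\mathbb R^d)^{\otimes j}$ with the following properties. Put
$$
p(\theta)=d^{-j}\langle\theta^{\otimes j},S\theta^{\otimes j}\rangle,\qquad p_k=p(\sqrt d\,y_k),\qquad\bar p=\operatorname{avg}_kp_k .
$$
Then $\bar p\ge1/q-o(1)$ and $T\bar p^2/\|S\|_F^2\ge1/j-o(1)$. Moreover, $\mathbb Ep(X)\le CT/d^j$ for $X\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\le2$.

*Proof.* Let $P=h\sum_{k=1}^ny_k^{\otimes j}(y_k^{\otimes j})^\top$, and obtain $S$ by truncating the eigenvalues of $P$ at 3. Since $S\preceq P$,
$$
\mathbb Ep(X)\le hd^{-j}\sum_k\mathbb E\langle y_k,X\rangle^{2j}\le CT/d^j .
$$

The matrix $\Gamma_{kl}=h\langle y_k,y_l\rangle^j$ has the same nonzero eigenvalues as $P$. Its truncation $\Gamma^\circ$ at 3 is the Frobenius-nearest matrix of operator norm at most 3. The matrix $E_{kl}=he^{-jh|k-l|}$ has norm at most $h+2/j\le3$. Hence
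$$
2T\bar p-\|S\|_F^2=2\operatorname{tr}(SP)-\|S\|_F^2=\|\Gamma\|_F^2-\|\Gamma-\Gamma^\circ\|_F^2\ge2\operatorname{tr}(E\Gamma)-\|E\|_F^2 .
$$
By Lemma 3 and dominated convergence, both $\operatorname{tr}(E\Gamma)/T$ and $\|E\|_F^2/T$ tend to $\int_{\mathbb R}e^{-2j|u|}du=1/j$. So $2T\bar p-\|S\|_F^2\ge(1/j-o(1))T$. This gives the bound on $\bar p$. The remaining claim follows from $(T\bar p)^2/\|S\|_F^2\ge2T\bar p-\|S\|_F^2$. ∎

**The random target.** Let $Z=(Z_1,Z_q)$, where $Z_1\in\mathbb R^d$ and $Z_q\in(\mathbb R^d)^{\otimes q}$ have i.i.d. standard normal entries. Define
$$
w(\theta)=\Big(d^{-1/2}\langle Z_1,\theta\rangle,\ q^{-1/2}d^{-j}\langle Z_q,\theta^{\otimes q}\rangle\Big)\in\mathbb R^2,
$$
and let $J(\theta)$ be its $2\times d$ Jacobian. Uniformly over unit vectors $y,y'$,
$$
J(\sqrt d\,y)J(\sqrt d\,y')^\top=\operatorname{diag}\big(1,\langle y,y'\rangle^{q-1}\big)+O_{L^2}(d^{-1/2}).\tag{5}
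$$
Indeed, the mean of the left side is $\operatorname{diag}\big(1,(1+\frac{q-1}d)\langle y,y'\rangle^{q-1}\big)$. The rows are jointly Gaussian with covariances of operator norm $O(1/d)$, so their inner products have variance $O(1/d)$.

Let $|Z|_*$ be $|Z_1|$ plus the norm of $Z_q$ as a multilinear form. A net argument gives a constant $C_0$ with $\mathbb P(|Z|_*\le C_0\sqrt d)\to1$. Call $Z$ *admissible* if $|Z|_*\le2C_0\sqrt d$. For admissible $Z$ and $|\theta|\le3\sqrt d$,
$$
|\nabla^mw|\le Cd^{(1-m)/2}\quad(m\ge1),\qquad|\nabla^mp|\le Cd^{-m/2}\quad(m\ge0).\tag{6}
$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Take $K$ and $a$ from Lemma 2. For a parameter $\ell>2$ and $x\in\mathbb R^2$, put
$$
\eta(x)=\chi_0\big(\ell^{-1}\log(1+|x|^2)\big),\qquad V(x)=\tfrac12\eta(x)\,x^\top Kx,\qquad\phi(x)=\eta(x)\,a^\top x .
$$
These functions have compact support. They satisfy $\nabla^2V=\eta K+O(1/\ell)$, $\nabla\phi=\eta a+O(1/\ell)$ and $|\nabla V(x)|\le C|x|$. Define
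$$
\chi(\theta)=\chi_0\Big(\ell\big[(|\theta|^2/d-1)^2+\|JJ^\top-I_2\|_F^2\big]\Big),\qquad U=\tfrac12|\theta|^2+\chi V(w),\qquad f=\chi\phi(w).
$$
The cutoff $\chi$ vanishes near $0$ and outside the ball of radius $2\sqrt d$.

Regard $S$ as a tensor of order $q$, and let a dot denote the derivative in $Z_q$ in the direction $S$. Thus $\dot w=q^{-1/2}p\,e_2$. The direction $S$ depends on $\xi$, but it is used only in the analysis.

By (6), each of $\nabla\chi$, $\nabla^2\chi$, $\dot\chi$ and $\nabla\dot\chi$ is at most $C_\ell d^{-1/2}$. Here $C_\ell$ denotes a constant that may also depend on $\ell$. Let $\ell=\ell_d\to\infty$ so slowly that $\ell\varepsilon_d\to0$ and that $C_\ell d^{-1/2}\to0$ for the finitely many such constants used below. The product rule gives, uniformly in $\theta$ and admissible $Z$,
$$
\begin{aligned}
\nabla^2U&=I+\chi J^\top\nabla^2V(w)J+o(1),&\nabla f&=\chi J^\top\nabla\phi(w)+o(1),\\
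\nabla\dot U&=q^{-1/2}\chi p\,J^\top\nabla^2V(w)e_2+o(1),&\dot f&=q^{-1/2}\chi p\,e_2^\top\nabla\phi(w)+o(1).
\end{aligned}\tag{7}
$$
On the support of $\chi$ we have $JJ^\top=I_2+o(1)$. So the Hessian of $U$ lies between $1-o(1)$ and $\kappa+o(1)$, its minimizer is $0$, and $f$ is bounded and $(1+o(1))$-Lipschitz.

Let $\mathcal E(Z)$ be $\hat\mu_n-\pi(f)$ or $\hat\mu_n-\pi_h(f)$ for this pair.

**Lemma 5 (Response of the error).** On the admissible set, $\mathcal E$ is $C$-Lipschitz along lines $t\mapsto(Z_1,Z_q+tS)$. Moreover, $\dot{\mathcal E}-\sqrt{q/G}\,\bar p\to0$ in probability.

*Proof.* All bounds are for admissible $Z$, and $\approx$ now refers to both $k$ and $Z$.

*Step 1: the perturbed trajectory.* Put $U_1=\chi V(w)$ and $\delta_k=\theta_k-\theta^1_k$. From $\delta_{k+1}=(1-h)\delta_k-h\nabla U_1(\theta_k)$ we get $|\delta_k|\le\sup|\nabla U_1|\le C_\ell$. Contraction for $U$ also gives
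$$
|\delta_{k+1}|\le(1-h/2)|\delta_k|+h|\nabla U_1(\theta_k^1)| .
$$
Here $\theta_k^1$ is deterministic, and $|\nabla U_1(\theta)|\le C|w(\theta)|\mathbf 1_{|\theta|\le2\sqrt d}+o(1)$. Hence the mean of $|\delta_k|$ over admissible $Z$ is at most $C$, independently of $\ell$. It follows from (6) that $w(\theta_k)$ is bounded in probability.

Next, $|\theta_k/\sqrt d-y_k|$ is $O(\varepsilon_d+C_\ell d^{-1/2})$ in probability. Put $J_k=J(\sqrt d\,y_k)$. By (5), (6) and the choice of $\ell$, we have $J(\theta_k)\approx J_k$ and $p(\theta_k)\approx p_k$. Moreover, with probability tending to one,
$$
\chi(\theta_k)=1,\qquad\nabla^2V(w(\theta_k))=K,\qquad\nabla\phi(w(\theta_k))=a .
$$

*Step 2: the sample average.* Differentiating (1) gives
$$
\dot\theta_{k+1}=(I-h\nabla^2U(\theta_k))\dot\theta_k-h\nabla\dot U(\theta_k),\qquad\dot\theta_{-b}=0 .
$$
By (7), $|\dot\theta_k|\le C$ for all $k$. So the total derivative of $f(\theta_k)$ is also bounded by $C$. Put $\zeta_k=J_k\dot\theta_k+q^{-1/2}p_ke_2$ for $k\ge1$, and $\zeta_k=0$ otherwise. By (7) and Step 1, that total derivative is $\approx a^\top\zeta_k$, and
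$$
\dot\theta_{k+1}=(1-h)\dot\theta_k-hJ_k^\top K\zeta_k+h\rho_k',
$$
where $\rho_k'$ is bounded and $\rho_k'\approx0$.

Solve this recursion from $k=1$ and multiply by $J_k$. The initial value contributes $O(1/T)$ on average. Equation (5), Lemma 3 and dominated convergence give
$$
\zeta_k\approx q^{-1/2}p_ke_2-\int_0^\infty\operatorname{diag}(e^{-u},e^{-qu})\,K\zeta_{k-\lceil u/h\rceil}\,du .
$$
Average over $k$, and write $\bar\zeta=\operatorname{avg}_k\zeta_k$. A shift by $\lceil u/h\rceil$ changes this average by $O((u+h)/T)$. Therefore
$$
(I+\Lambda^{-1}K)\bar\zeta=q^{-1/2}\bar p\,e_2+o_{\mathbb P}(1).
$$
By Lemma 2(b), the derivative of $\hat\mu_n$ is
$$
\sqrt q\,\bar p\,a^\top(\Lambda+K)^{-1}e_2+o_{\mathbb P}(1)=\sqrt{q/G}\,\bar p+o_{\mathbb P}(1).
$$

*Step 3: the target expectation.* Run the chain for $U$ from $0$ with independent noise and any step $h'\le h$, and call it $\theta'_k$. As in Step 1, it stays within $C_\ell$ of the unperturbed chain $X_k$. The latter has law $\mathcal N(0,\sigma_k^2I)$ with $\sigma_k^2\le2$. By (6) and Lemma 4,
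$$
\mathbb E(\chi p)(\theta_k')\le\mathbb Ep(X_k)+o(1)=o(1).
$$
This is where $T=o(d^j)$ is used. By (7), the means of $|\nabla\dot U(\theta_k')|$ and $|\dot f(\theta'_k)|$ are $o(1)$. By contraction, so is the mean of $|\dot\theta'_k|$.

Hence $\mathbb Ef(\theta_k')$ is $o(1)$-Lipschitz along $S$, uniformly in $k$ and $h'$. Letting $k\to\infty$ and then $h'\to0$ shows the same for $\pi_h(f)$ and $\pi(f)$. ∎

*Proof of Theorem 4.1.* Let $\psi(Z)=\chi_0(|Z|_*/(C_0\sqrt d))$. It is supported on the admissible set and equals 1 with probability tending to one. As a multilinear form, $S$ has norm at most 3, so $|\dot\psi|\le Cd^{-1/2}$. Also $|\mathcal E|\le C_\ell$. Gaussian integration by parts and Lemma 5 give
$$
\mathbb E\big[\psi\mathcal E\langle Z_q,S\rangle\big]=\mathbb E\big[\dot\psi\mathcal E+\psi\dot{\mathcal E}\big]=\sqrt{q/G}\,\bar p+o(1).
$$
Since $\bar p$ is bounded away from zero, Cauchy–Schwarz and Lemma 4 yield
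$$
T\,\mathbb E[\psi^2\mathcal E^2]\ge(1-o(1))\,\frac qG\,\frac{T\bar p^2}{\|S\|_F^2}\ge\frac2G-o(1).
$$
This holds for every deterministic choice with $\Delta\le\varepsilon_d$, and hence uniformly over such choices. Divide $f$ by its Lipschitz bound $1+o(1)$ and average over $\xi$. A worst-case error is at least an average error, so the theorem follows. ∎

### A.3 Proof of Theorem 4.2

We first analyze the array, using two classical facts (MacWilliams and Sloane, 1977, Chapters 7 and 9). Let $Q$ be a power of two.

- **BCH bound.** If $x$ runs over a nonempty set of at most $2e$ distinct nonzero elements of $\mathbb F_Q$, then $\sum\beta_e(x)\ne0$.
- **Weil–Carlitz–Uchiyama bound.** A polynomial $g$ over $\mathbb F_Q$ of odd degree satisfies $|\sum_x(-1)^{\operatorname{Tr}g(x)}|\le(\deg g-1)\sqrt Q$.

*Proof of Lemma 1.* Let $\widetilde F$ be a function of $mD$ signs, with Walsh coefficients $\widetilde F_I$. The random signs $\sigma_i$ make different Walsh functions uncorrelated across rows. So the sum of $\widetilde F$ over the rows has variance
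$$
N\sum_{I\ne\emptyset}\Gamma_{|I|}\widetilde F_I^2,\qquad\Gamma_v=N\,\mathbb P(\gamma_1+\dots+\gamma_v=0)=\sum_c\mathbb E\prod_{i\le v}c(\gamma_i).
$$
The two parts of the labels are independent, so $\Gamma_v=\Gamma_v'\Gamma_v''$.

*The first factor.* For $j=1$ it equals 1. For $j\ge2$, the BCH bound gives $\Gamma'_v=0$ for $1\le v\le2j-2$. Fix a nontrivial character. Let $k_v$ be the expected product of its values at $\beta_{j-1}(x)$ over $v$ draws without replacement. Then $k_0=1$, and $k_1=O(Q_1^{-1/2})$ by the Weil bound. Multiplying such a product by the sum of all $Q_1-1$ values gives
$$
(Q_1-1-v)k_{v+1}=(Q_1-1)k_1k_v-vk_{v-1}.
$$
Thus $k_v=O(Q_1^{-v/2})$ for fixed $v$. Also $|k_{v+1}|\le\max\{|k_v|,|k_{v-1}|\}$ when $v\le(Q_1-1)/4$ and $|k_1|\le1/2$. Summing over the $Q_1^{j-1}$ characters gives $\Gamma_v'\le1+O(Q_1^{-1/2})$ for all $2j-1\le v\le mD$.

*The second factor.* Among $2j-1$ draws from $E_0$, some element occurs an odd number of times. The BCH bound with $e=2j-1$ therefore gives $\Gamma_{2j-1}''=0$.

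Away from $0$, the indicators of $E_0$ and $E_1$ are $(1\pm(-1)^{\operatorname{Tr}x^{4j-1}})/2$. By the Weil bound, both sets have size $Q_2/2+O(\sqrt{Q_2})$, and each nontrivial character of $\beta_{2j-1}(x)$ has mean $O(Q_2^{-1/2})$ on each set. For $v\ge2j$ and large $Q_2$, it follows that
$$
\Gamma_v''\le1+Q_2^{2j-1}(C/Q_2)^{2j}=1+O(1/Q_2).
$$

Given $\varepsilon'>0$, we can thus arrange that $\Gamma_v=0$ for $1\le v<q$ and $\Gamma_v\le1+\varepsilon'$ for $v\ge q$, with $N\le C_{j,\varepsilon'}(mD)^{j-1}$.

*Passing to Gaussians.* Apply this to $\widetilde F=\mathbb E[F\mid\text{signs}]$. The rows are independent given the signs, so
$$
\operatorname{Var}\sum_iF(Y_i)\le N\|F-\widetilde F\|^2+N(1+\varepsilon')\sum_{|I|\ge q}\widetilde F_I^2\le N(1+\varepsilon')\operatorname{dist}(F,\mathcal W)^2.
$$
Here $\mathcal W$ is the space of polynomials of degree less than $q$ in the signs.

Expand $F-\Pi_{\ge q}F$ in Hermite products. Replace every nonconstant factor by the same Hermite polynomial evaluated at the corresponding normalized sign sum, minus its mean. The result belongs to $\mathcal W$.

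All factors are centered, so errors from terms involving different sets of coordinates are orthogonal. Each set supports a bounded number of terms, each with fewer than $q$ factors. The quantile coupling converges in every $L^p$ as $m\to\infty$. So for some $m=m(j,\varepsilon')$, independent of $D$,
$$
\operatorname{dist}(F,\mathcal W)\le\|\Pi_{\ge q}F\|+\varepsilon'\sqrt{\operatorname{Var}F}.
$$
Taking $\varepsilon'$ small finishes the proof. ∎

From now on $U$ and $f$ are smooth. This loses nothing: mollify both, subtract a linear term to keep $\nabla U(0)=0$, and pass to the limit in the MSE.

**Lemma 6 (Chaos tail of a time average).** Let $X$ be the stationary solution of (2), driven by a two-sided Brownian motion. Under Assumption 1, for every $d$ and $B>0$,
$$
\Big\|\Pi_{\ge q}\int_0^Bf(X_t)\,dt\Big\|\le\sqrt{2B/G}+2 .
$$

*Proof.* Let $A=-\Delta+\nabla U\cdot\nabla$ on $L^2(\pi)$, where $\Delta$ is now the Laplacian, and let $H=\nabla^2U$. The operator $A$ is essentially self-adjoint on $C_c^\infty$ and has spectral gap at least 1 (Bakry, Gentil and Ledoux, 2014, Sections 3.2 and 4.8). For smooth $u$,
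$$
(A+H)\nabla u=\nabla Au.\tag{8}
$$
By essential self-adjointness, $\nabla u$ lies in the domain of $A$ whenever $\nabla u$ and $\nabla Au$ are in $L^2(\pi)$.

Write $u_t=e^{-tA}u$ and $\nu_m(u)=\|\Pi_mu(X_0)\|^2$, summed over components for vector fields. The martingale representation
$$
u(X_0)=\pi(u)+\sqrt2\int_{-\infty}^0\nabla u_{-s}(X_s)\cdot dW_s
$$
and stationarity give
$$
\nu_0(u)=\pi(u)^2,\qquad\nu_{m+1}(u)=2\int_0^\infty\nu_m(\nabla u_t)\,dt,\qquad\operatorname{Var}_\pi u=2\int_0^\infty\|\nabla u_t\|^2dt.\tag{9}
$$

We claim that for every $u$ in the domain of $A$ and every $c\ge r$,
$$
\sum_{m\ge0}(m+c)^2\nu_m(u)\le\|(A+c)u\|^2.\tag{10}
$$
We bound the partial sums by induction on their length, simultaneously for all $u$ and $c$. Put $v=(A+c)u$. The term $m=0$ equals $\pi(v)^2$, which starts the induction. By (9), the induction hypothesis with $c+1$, and (8), the remaining terms total at most
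$$
2\int_0^\infty\|(A+c+1)\nabla u_t\|^2dt=2\int_0^\infty\|\nabla v_t-(H-I)\nabla u_t\|^2dt.\tag{11}
$$
Let $E(t)=\langle\nabla u_t,(H-I)\nabla u_t\rangle_\pi\ge0$. Since $v_t=-\partial_tu_t+cu_t$ and $0\preceq H-I\preceq2rI$,
$$
\langle\nabla v_t,(H-I)\nabla u_t\rangle_\pi=-\tfrac12E'(t)+cE(t),\qquad\|(H-I)\nabla u_t\|^2\le2rE(t).
$$
Since $E(\infty)=0$, the right side of (11) is at most
$$
\operatorname{Var}_\pi v-2E(0)-4(c-r)\int_0^\infty E(t)\,dt\le\operatorname{Var}_\pi v .
$$
This proves (10).

Now let $u_f$ be the centered solution of $Au_f=f-\pi(f)$, and put $g=\nabla u_f$. The spectral gap gives $\|u_f\|\le1$. By (8),
$$
(A+1+r)g=\nabla f-(H-(1+r)I)g,
$$
and the right side has norm at most $1+r\|g\|$. Put $y^2=\sum_{m\ge q-1}\nu_m(g)$ and $x^2=\|g\|^2-y^2$. Then (10) with $c=1+r$ gives
$$
\sqrt{(1+r)^2x^2+(q+r)^2y^2}\le1+r\sqrt{x^2+y^2}.
$$
By Lemma 2(a), $y^2\le1/G$.

Finally, Itô's formula gives
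$$
\int_0^B(f(X_t)-\pi(f))\,dt=u_f(X_0)-u_f(X_B)+\sqrt2\int_0^Bg(X_t)\cdot dW_t .
$$
The boundary terms have total norm at most 2. The projection $\Pi_{\ge q}$ of the last term has squared norm $2By^2$. ∎

*Proof of Theorem 4.2.* Fix $\varepsilon$. The hypotheses give $\tau=O(\log d)$, $B\to\infty$ and $NB=O(d^{j-1}(\log d)^j)=o(T)$. All estimates below are uniform in $(U,f)$.

*Step 1: localization.* With Brownian noise and a start at $0$, both (1) and (2) have $L^2$ norm at most $C\sqrt d$. Their synchronous distance is at most $C\sqrt{dh}$, since each step contracts it by $1-h$ and adds at most $Ch\sqrt{dh}$.

Let $\widetilde X$ solve (2) pathwise with noise $\widetilde W$, starting from $0$ at time $-\tau$. Restarting either process from $0$ a time $\tau$ earlier changes its value by at most $e^{-\tau}$ times its norm at the restart. The noise is Brownian on every window of length $\tau$. So induction gives $\|\theta_k\|,\|\widetilde X_t\|\le C\sqrt d$. Restarting both processes at time $kh-\tau$ then gives
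$$
\|\theta_k-\widetilde X_t\|\le C\sqrt{dh}+C\sqrt d\,e^{-\tau}=o(T^{-1/2}),\qquad(k-1)h\le t\le kh .
$$

Let $X^i$ be the solution restarted from $0$ at time $iB-\tau$, and put
$$
F_i=\int_{iB}^{(i+1)B}\big(f(X^i_t)-\pi(f)\big)\,dt .
$$
Each $F_i$ is the same functional $F$ of a Brownian path, namely the path on gap $i$, block $i$ and gap $i+1$. It is within $\sqrt d\,e^{-\tau}$ in $L^2$ of its stationary version. In particular, $|\mathbb EF|\le\sqrt d\,e^{-\tau}$.

The Malliavin derivative of $F$ at time $s$ is $\sqrt2\,\alpha_s$, where $\alpha$ vanishes at the final time and solves
$$
\alpha_s'=H(X^i_s)\alpha_s-\nabla f(X^i_s)\mathbf 1_{s\ge iB}.
$$
Thus $|\alpha_s|\le1$ and $|\alpha'_s|\le\kappa+1$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le2(B+\tau)\le3B$. The same bound holds for the last incomplete interval. Altogether,
$$
T(\hat\mu_n-\pi(f))=\sum_{0\le i<\lfloor T/B\rfloor}(F_i-\mathbb EF)+o_{L^2}(\sqrt T).\tag{12}
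$$

*Step 2: gaps and bridges.* Let $Y_i$ now denote the vector assigned to block $i$. Write $F_i=\bar F(Y_i)+R_i$, where $\bar F(Y_i)=\mathbb E[F_i\mid Y_i]$. The Poincaré inequality conditional on $Y_i$ involves $\alpha$ on the two gaps, and $\alpha$ minus its mesh averages on the block. Hence
$$
\mathbb ER_i^2\le4\tau+2(\kappa+1)^2\varepsilon^2B\le C_\kappa\varepsilon B .
$$
Given all the $Y$'s, the $R_i$ are centered, and $R_i$ and $R_{i'}$ are independent when $|i-i'|\ge2$. So $\mathbb E(\sum_iR_i)^2\le3C_\kappa\varepsilon T$.

*Step 3: the array.* Conditioning commutes with $\Pi_{\ge q}$, so Lemma 6 gives $\|\Pi_{\ge q}\bar F\|^2\le(2/G+o(1))B$. Apply Lemma 1 to each complete group. The fewer than $N$ remaining blocks contribute variance at most $3NB=o(T)$. Therefore
$$
\operatorname{Var}\sum_i\bar F(Y_i)\le\big(2/G+3\varepsilon+o(1)\big)T .
$$
Combining this with (12) and Step 2 proves the bound for Algorithm 1.

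For independent noise, apply the discretization and derivative bounds of Step 1 to the whole interval $[0,T]$. They give $T\mathcal R^{\rm iid}\le2+o(1)$. Conversely, take $U=|\theta|^2/2$ and let $f$ run through truncations of the first coordinate. The sample mean of this autoregression has variance $(2+o(1))/T$, which gives the reverse inequality. ∎

### A.4 Proof of Corollary 4.3

Part (a) follows from the two theorems by letting $\varepsilon\to0$.

For (b), choose $j\ge2$ with $j\delta>2A$, and take $h=1/d$ and $n=d^j$. Then $T=d^{j-1}=o(d^j)$. By Theorem 4.1, the worst-case root mean squared error about $\pi_h(f)$ is at least $c\,d^{-(j-1)/2}$ for some $c>0$ and all large $d$. The proposed upper bound is $Cd^{2A-j/2-j\delta}$, which is smaller for large $d$. ∎
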